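\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\B{\mathbb{B}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\W{\mathcal{W}}
\def\C{\mathcal{C}}
\def\K{\mathcal{K}}

\begin{document}
\title{Size versus worst-case conservatism of semidefinite tubes in robust MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant in the exponent, the worst-case cost of bounding uncertain trajectories by tractable convex sets in Model Predictive Control (MPC). The tubes are propagated one step at a time. Their cross-sections may be arbitrary projections of linear matrix inequalities of order $M$, a class that contains ellipsoids, polytopes, zonotopes and their sums and intersections. For linear models with $n$ states and $m\geq3$ uncertainty vertices, the best such tube overestimates the optimal robust contraction factor by $n^{c\ln m/\ln(mM)}$ in the worst case, where $c$ lies between two positive absolute constants. This holds for sufficiently large $n$ and $16n^2\leq M\leq\exp(n^{1/40})$. The main contribution is the lower bound. It shows that, for a fixed feedback gain, tubes of polynomial size can improve on ellipsoids only by a constant factor in the exponent, and that bounded conservatism requires quasi-polynomial size when $m=n$. Corresponding lower bounds hold for sum of squares Lyapunov functions and for certain fully actuated or exactly known nonlinear models.
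\end{abstract}

\begin{IEEEkeywords}
tube model predictive control, robust adaptive control, semidefinite programming, joint spectral radius
\end{IEEEkeywords}

\section{Introduction}
Robust Model Predictive Control (MPC) must enforce constraints on every trajectory that an uncertain model can generate. Tube MPC does this by enclosing the trajectories in sets simple enough for online convex optimization~\cite{Kou16}. Robust adaptive MPC uses the same device and shrinks the parameter set as data arrive~\cite{Lor19,Dey26}. Each enclosure adds states that the system cannot reach, and these are propagated along with the reachable ones. A tube can therefore diverge even though the system is robustly stable.

Much effort has gone into finding cross-sections that limit this effect at low computational cost~\cite{Vil24,Hou24}. Buerger and Cannon~\cite{Bue26} propose a robust adaptive nonlinear MPC law with ellipsoidal tubes and compare it numerically with hyperrectangular and simplex tubes. They find that ellipsoids give the best compromise as the numbers of states and parameters grow. Their comparison covers three shapes. It leaves open whether some other tractable shape could remove the growth of conservatism with dimension.

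Upper bounds on conservatism are known from work on the joint spectral radius. For $m$ matrices of order $n$, the best ellipsoid overestimates the contraction factor by at most $\min\{n,m\}^{1/2}$~\cite{And98,Blo05}. Intersections of $m^{k-1}$ ellipsoids achieve $n^{1/(2k)}$~\cite{Ahm14}, and sum of squares Lyapunov functions of degree $r$ achieve $m^{1/r}$~\cite{Par08}. The negative results known to us are of a different kind. Approximation to arbitrary accuracy is NP-hard~\cite{Tsi97}, and polytopic, piecewise quadratic and polynomial Lyapunov functions need unbounded complexity near the stability boundary~\cite{Ahm16}. Neither result excludes a tube of polynomial size that is always accurate to within a factor of two.

This note excludes such a tube and identifies the trade-off. We allow any cross-section that is a projection of a linear matrix inequality (LMI) of order $M$. Its shape may depend on the model and change at every step, and the feedback law is unrestricted. Let $\Gamma(n,m,M)$ be the worst-case factor lost by the best such tube, relative to exact set propagation, over linear models with $n$ states and $m$ vertices. We prove that
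\begin{equation}\label{eq:law}
n^{\kappa/5000}\leq\Gamma(n,m,M)\leq n^{3\kappa},
\quad
\kappa=\frac{\ln m}{\ln(mM)},
\end{equation}
for all sufficiently large $n$, all $m\geq3$ and $16n^2\leq M\leq\exp(n^{1/40})$. The upper bound is attained by polytopes described by their vertices. In the worst case, therefore, the size of a tube fixes its conservatism up to a constant in the exponent. The result is asymptotic and the constants are not optimized.

The lower bound builds on the theory of lifts of convex sets~\cite{Gou13,Faw22}. The closest work is that of Lee, Raghavendra and Steurer~\cite{Lee15}, from which we take the strategy of approximating a semidefinite factor by squares of low degree and applying random restrictions. The degree in their approximation grows polynomially with the inverse error, and their size bounds for constant approximation factors are quasi-polynomial. Weakly exponential bounds were obtained for linear programs in~\cite{Kot17} by an iterative decomposition of nonnegative factors. To prove~(\ref{eq:law}) we need a semidefinite bound with a polynomial approximation factor, for a set that a dynamical system generates in only $O(1/\kappa)$ steps. Two arguments provide this. The first repeatedly subtracts a smooth square from a smoothed factor, so that the remainder decays geometrically. The second transfers the resulting approximation from the whole discrete cube to a small code.

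Section~\ref{sec:problem} defines size and conservatism, and Section~\ref{sec:upper} gives the upper bound. The approximation argument occupies Section~\ref{sec:approx} and is turned into a statement about convex sets in Section~\ref{sec:sets}. Section~\ref{sec:model} constructs the worst-case model and Section~\ref{sec:main} proves~(\ref{eq:law}). Nonlinear and adaptive problems are treated in Section~\ref{sec:nonlinear}, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} $\mathbb{N}_q=\{1,\ldots,q\}$, $\underline{1}$ is a vector of ones, and $\co$ denotes the convex hull. The cone of symmetric positive semidefinite matrices of order $M$ is $\mathbb{S}^M_+$, and $\|\cdot\|_F$ is the Frobenius norm. We write $a\circ b$ for the elementwise product and $A^{\otimes r}$ for the $r$th Kronecker power. The support function of $\K$ is $h_\K(y)=\sup_{x\in\K}y^\top x$, and $\K-\K=\{x-x':x,x'\in\K\}$.

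\section{Tube design problem}\label{sec:problem}
As in~\cite{Bue26}, the model has state $x\in\R^n$, input $u$, parameter $\theta\in\Theta$ and disturbance $w\in\W$:
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t,\theta)+w_t .
\end{equation}
The set $\W$ is compact and has the origin in its interior.

\begin{definition}\label{def:tube}
A \emph{tube} is a sequence of nonempty sets $\X_0,\X_1,\ldots$ such that each $x\in\X_k$ admits an input $u$ with
\[
f(x,u,\theta)+w\in\X_{k+1}\quad\forall\theta\in\Theta,\ \forall w\in\W .
\]
The tube is \emph{bounded} if $\bigcup_k\X_k$ is bounded.
\end{definition}

We ask only for boundedness, which is necessary for satisfying any bounded state constraint. The ellipsoids of~\cite{Bue26}, continued beyond the horizon by the terminal conditions, are designed to form a bounded tube. A robust invariant terminal set is itself a constant tube.

\begin{definition}\label{def:size}
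A set has \emph{size} $M$ if it can be written as
\begin{equation}\label{eq:lift}
\{x:\exists\xi,\ F(x,\xi)\in\mathbb{S}^M_+,\ G(x,\xi)=0\}
\end{equation}
with $F$ and $G$ affine. A tube has size $M$ if every $\X_k$ does.
\end{definition}

Auxiliary variables and equations are not counted. A set of size $M$ is convex and also has every larger size. Affine images and preimages preserve size. Table~\ref{table:size} lists some examples.

\begin{table}[t]
\caption{Sizes of common cross-sections in $\R^n$}
\label{table:size}
\centerline{\begin{tabular}{@{}l|l@{}}
\hline
Cross-section & Size\\
\hline
Ellipsoid or simplex & $n+1$\\
Hyperrectangle & $2n$\\
Polytope with $q$ facets or $q$ vertices & $q$\\
Zonotope with $q$ generators & $2q$\\
Convex hull of $q$ ellipsoids & $q(n+1)$\\
Sum or intersection of sets of sizes $M_1$, $M_2$ & $M_1+M_2$\\
\hline
\end{tabular}}
\end{table}

To measure conservatism, consider the polytopic models
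\begin{equation}\label{eq:ldi}
f(x,u,\theta)=\delta\sum_{j=1}^m\theta_j\bigl(A^{(j)}x+B^{(j)}u\bigr),
\end{equation}
where $\Theta=\{\theta\geq0:\underline{1}^\top\theta=1\}$ and $\delta>0$ is a scaling factor. Let $\delta_M$ be the supremum of the values of $\delta$ for which a bounded tube of size $M$ exists, or zero if there are none. Define $\delta_\infty$ in the same way with arbitrary cross-sections.

Thus $1/\delta_\infty$ is the optimal robust contraction factor of the unscaled model when $\theta$ may vary with time, and $1/\delta_M$ is the best factor that tubes of size $M$ certify. A fixed gain $K$ is represented by replacing $(A^{(j)},B^{(j)})$ with $(A^{(j)}+B^{(j)}K,0)$, and $1/\delta_\infty$ is then the joint spectral radius.

\begin{definition}
$\Gamma(n,m,M)$ is the infimum of all $\gamma>0$ such that $\delta_\infty\leq\gamma\delta_M$ for every model~(\ref{eq:system}), (\ref{eq:ldi}) with $n$ states and $m$ vertices.
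\end{definition}

\section{Achievable conservatism}\label{sec:upper}
The upper bound combines two standard ideas: enumeration of matrix products (e.g.~\cite{Ahm14}) and vertex control laws~\cite{Bla15}.

\begin{lemma}\label{lem:upper}
Let $m\geq2$ and let $k\geq1$ be an integer. If $M\geq4nm^{k-1}$, then $\Gamma(n,m,M)\leq n^{1/k}$.
\end{lemma}

\begin{proof}
Take a bounded tube for some $\delta$, let $\X$ be the union of its cross-sections, and set $\K=\co(\X-\X)$. This set is bounded and symmetric, and it contains $\W-\W$. By linearity, each $x\in\K$ admits a $u$ with
\begin{equation}\label{eq:Kinv}
\delta(A^{(j)}x+B^{(j)}u)\in\K\quad\forall j\in\mathbb{N}_m .
\end{equation}
Fix $\gamma>n^{1/k}$. Choose $v_1,\ldots,v_n\in\K$ for which $|\det[v_1\ \cdots\ v_n]|$ is at least $n/\gamma^k$ times its supremum over $\K^n$. Cramer's rule gives $\K\subseteq\gamma^k\co\mathcal{V}_0$, where $\mathcal{V}_0=\{\pm v_i\}$.

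Let $\mathcal{V}_{l+1}\subseteq\K$ consist of the $m$ successors~(\ref{eq:Kinv}) of each point of $\mathcal{V}_l$, and define $\mathcal{P}=\co\bigcup_{l<k}\gamma^{-l}\mathcal{V}_l$. This polytope has at most $4nm^{k-1}$ vertices and contains $\gamma^{-k}\mathcal{V}_k$. Interpolating the scaled inputs shows that~(\ref{eq:Kinv}) holds with $(\mathcal{P},\delta/\gamma)$ in place of $(\K,\delta)$.

Given $\lambda\in(0,1)$, choose $\beta$ so that $\W\subseteq(1-\lambda)\beta\mathcal{P}$. Then $\beta\mathcal{P}$ is a constant tube for the scaling $\lambda\delta/\gamma$. The result follows on letting $\lambda\to1$ and $\gamma\to n^{1/k}$.
\end{proof}

\section{Approximation error bounds}\label{sec:approx}
This section shows that a smoothed semidefinite matrix function is very close to a semidefinite polynomial of low degree. We use Fourier analysis on the cube $\B=\{-1,1\}^N$ with the uniform distribution~\cite{ODo14}.

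A scalar, vector or matrix function on $\B$ has an expansion
\[
F(z)=\sum_{S\subseteq\mathbb{N}_N}\hat F(S)\chi_S(z),\qquad\chi_S(z)=\prod_{i\in S}z_i .
\]
Its degree is the largest $|S|$ with $\hat F(S)\neq0$. We write $F^{\leq d}$ and $F^{>d}$ for the parts with $|S|\leq d$ and $|S|>d$, and set $\|F\|_p=(\E\|F(z)\|_F^p)^{1/p}$. For $\rho\in[0,1]$ and $t\geq0$ let
\[
T_\rho F=\sum_S\rho^{|S|}\hat F(S)\chi_S,\qquad H_t=T_{\exp(-t)} .
\]

The operator $T_\rho$ is an average. Let $I$ contain each index independently with probability $\rho$. Let $F_\omega(z)$ be the value of $F$ when the coordinates of $z$ outside $I$ are replaced by independent random signs, where $\omega$ comprises $I$ and these signs. Then $T_\rho F=\E_\omega F_\omega$, and Parseval's identity gives
\begin{equation}\label{eq:restrict}
\E_\omega\|(F_\omega)^{>d}\|_2^2=\sum_S\Pr(|S\cap I|>d)\,\|\hat F(S)\|_F^2 .
\end{equation}
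For symmetric matrix functions define
\begin{align}
\mathcal{D}(F,G)&=\sum_S|S|\tr\bigl(\hat F(S)\hat G(S)\bigr)\label{eq:dirichlet}\\
&=\tfrac14\sum_{i=1}^N\E\tr\bigl[(F(z)-F(z^i))(G(z)-G(z^i))\bigr],\nonumber
\end{align}
where $z^i$ is $z$ with its $i$th sign reversed.

Let $\mathcal{Q}_M$ be the set of functions $Q:\B\to\mathbb{S}^M_+$ with $\tr Q(z)\leq1$ for all $z$, and let $\mu(Q)=\E\tr Q$. Each $T_\rho$ maps $\mathcal{Q}_M$ into itself and preserves $\mu$. The next lemma removes at least three quarters of $\mu$ in the form of a smooth square.

\begin{lemma}\label{lem:peel}
Let $J\geq\max\{1,\ln M\}$ and $s=1/(8J^2)$. If $Q\in\mathcal{Q}_M$ and $\mu(Q)\geq e^{-J}$, then there is a $t\in(0,1/(2J))$ such that, with $\Psi=(H_tQ)^{1/2}$ defined pointwise,
\begin{equation}\label{eq:peel}
H_{t+s}Q=(H_s\Psi)^2+Q^+,
\end{equation}
where $Q^+\in\mathcal{Q}_M$ and $\mu(Q^+)\leq\mu(Q)/4$.
\end{lemma}

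\begin{proof}
Write $\mu=\mu(Q)$ and $Q_t=H_tQ$. For $t>0$, $Q_t(z)$ is a combination of all values of $Q$ with positive weights. After restricting to the sum of their ranges, it is therefore positive definite.

Let $\varphi(t)=\E\tr(Q_t\ln Q_t)$, with $0\ln0=0$. This function is continuous for $t\geq0$ and differentiable for $t>0$. All eigenvalues lie in $[0,1]$ and $x\ln x$ is convex, so
\[
0\geq\varphi(t)\geq\mu\ln(\mu/M)\geq-2J\mu .
\]
Since $\E\tr Q_t$ is constant, $\varphi'(t)=-\mathcal{D}(Q_t,\ln Q_t)$.

We next use the matrix form of a standard entropy dissipation estimate (see~\cite{Dia96} for the scalar case). If $X,Y\succ0$ have orthonormal eigenvectors $u_i,v_j$ and eigenvalues $a_i,b_j$, then
\begin{align*}
&\tr[(X-Y)(\ln X-\ln Y)]\\
&\quad=\sum_{i,j}(u_i^\top v_j)^2(a_i-b_j)(\ln a_i-\ln b_j)\\
&\quad\geq4\sum_{i,j}(u_i^\top v_j)^2\bigl(\sqrt{a_i}-\sqrt{b_j}\bigr)^2
=4\|X^{\frac12}-Y^{\frac12}\|_F^2 .
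\end{align*}
The inequality is Cauchy--Schwarz applied to $\int_{b_j}^{a_i}x^{-1/2}dx$. From~(\ref{eq:dirichlet}) we obtain $-\varphi'(t)\geq4\mathcal{D}(Q_t^{1/2},Q_t^{1/2})$. By the mean value theorem, some $t\in(0,1/(2J))$ has $-\varphi'(t)\leq4J^2\mu$. For this $t$ we have $\mathcal{D}(\Psi,\Psi)\leq J^2\mu$.

With $\omega$ drawn for $\rho=e^{-s}$, the remainder in~(\ref{eq:peel}) is
\[
Q^+=H_s(\Psi^2)-(H_s\Psi)^2=\E_\omega(\Psi_\omega-H_s\Psi)^2\succeq0 .
\]
Also $\tr Q^+\leq\tr H_{t+s}Q\leq1$, so $Q^+\in\mathcal{Q}_M$. Finally,
\[
\mu(Q^+)=\sum_S(1-e^{-2s|S|})\|\hat\Psi(S)\|_F^2\leq2s\mathcal{D}(\Psi,\Ps i),
\]
and the right-hand side is at most $2sJ^2\mu=\mu/4$.
\end{proof}

The remainder $Q^+$ belongs to the same class as $Q$, so the step can be repeated. For integers $d\geq1$ and $M\geq5$, define
\begin{equation}\label{eq:eps}
J=\lceil3\ln M+3d\rceil,\qquad\epsilon(d,M)=\frac{M^{-6/d}}{648J^2}.
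\end{equation}

\begin{lemma}\label{lem:approx}
Let $Q\in\mathcal{Q}_M$ and $\epsilon=\epsilon(d,M)$. There is a function $\Xi:\B\to\mathbb{S}^M_+$ of degree at most $2d$ such that
\[
\|(T_\epsilon Q)^{\leq2d}-\Xi\|_2\leq M^{-2}.
\]
\end{lemma}

\begin{proof}
Set $Q^{(0)}=Q$. While $\mu(Q^{(j)})\geq e^{-J}$, apply Lemma~\ref{lem:peel} to $Q^{(j)}$ to obtain $t_j$, $\Psi_j$ and the remainder $Q^{(j+1)}$. This stops after $k\leq J$ steps, and
\[
\sum_{j<k}\|\Psi_j\|_2^2=\sum_{j<k}\mu(Q^{(j)})\leq4/3 .
\]
Let $\rho_0=\epsilon$ and $\rho_{j+1}=\rho_je^{t_j+s}$. Since $t_j+s\leq5/(8J)$, every $\rho_j$ is at most $e^{5/8}\epsilon\leq2\epsilon<1$. Applying $T_{\rho_{j+1}}$ to~(\ref{eq:peel}) and summing over $j$ gives, with $G_j=H_s\Psi_j$,
\begin{equation}\label{eq:decomp}
T_\epsilon Q=\sum_{j<k}T_{\rho_{j+1}}(G_j^2)+T_{\rho_k}Q^{(k)} .
\end{equation}
The last term satisfies $\|T_{\rho_k}Q^{(k)}\|_1\leq\mu(Q^{(k)})\leq e^{-J}$.

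The $j$th summand equals $\E_\omega(G_{j,\omega})^2$, with $\omega$ drawn for $\rho_{j+1}$. Define
\[
\Xi=\sum_{j<k}\E_\omega\bigl((G_{j,\omega})^{\leq d}\bigr)^2 ,
\]
which is positive semidefinite and has degree at most $2d$.

Let $\eta=\epsilon/s=8\epsilon J^2$. A union bound gives $\Pr(|S\cap I|>d)\leq(2\epsilon|S|)^d/d!$. Using~(\ref{eq:restrict}) and $x^de^{-x}/d!\leq1$,
\begin{align*}
\E_\omega\|(G_{j,\omega})^{>d}\|_2^2
&\leq\eta^d\sum_S\frac{(2s|S|)^d}{d!}e^{-2s|S|}\|\hat\Psi_j(S)\|_F^2\\
&\leq\eta^d\|\Psi_j\|_2^2 .
\end{align*}
Moreover $\E_\omega\|G_{j,\omega}\|_2^2=\|G_j\|_2^2\leq\|\Psi_j\|_2^2$, and any matrix function satisfies $G^2-(G^{\leq d})^2=GG^{>d}+G^{>d}G^{\leq d}$. By Cauchy--Schwarz, truncation therefore changes the $j$th summand of~(\ref{eq:decomp}) by at most $2\eta^{d/2}\|\Psi_j\|_2^2$ in the norm $\|\cdot\|_1$.

Let $\Delta=(T_\epsilon Q)^{\leq2d}-\Xi$. Since $\|Q\|_2\leq1$, we have $\|(T_\epsilon Q)^{>2d}\|_2\leq\epsilon^{2d}\leq\eta^{d/2}$. Adding the three errors yields
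\[
\|\Delta\|_1\leq4\eta^{d/2}+e^{-J}.
\]

Bonami's lemma~\cite[Ch.~9]{ODo14} states that $\|g\|_4^2\leq9^d\|g\|_2^2$ for real $g$ of degree at most $2d$. Applying it to each entry of $\Delta$ and using the triangle inequality gives $\|\Delta\|_4^2\leq9^d\|\Delta\|_2^2$. H\"older's inequality, $\|\Delta\|_2^3\leq\|\Delta\|_1\|\Delta\|_4^2$, then implies
\[
\|\Delta\|_2\leq9^d\|\Delta\|_1\leq4(81\eta)^{d/2}+9^de^{-J}\leq5M^{-3},
\]
where the last step uses~(\ref{eq:eps}). This suffices since $M\geq5$.
\end{proof}

\section{Overestimation by sets of bounded size}\label{sec:sets}
A set $\C\subseteq\B$ is called \emph{$k$-wise uniform} if every function of degree at most $k$ has the same mean over $\C$ as over $\B$. We show that a set of moderate size containing one such set must extend far in a direction taken from any other.

Let $\phi(z)=z^{\otimes r}$, whose $N^r$ entries are characters $\chi_S$ with $|S|\leq r$. Tubes require only $r=1$. Larger $r$ will be used for polynomial Lyapunov functions. We begin with the known factorization property of lifts~\cite{Gou13}.

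\begin{lemma}\label{lem:factor}
If $\K$ is nonempty, bounded and has size $M$, then there are $P(x),Q(y)\in\mathbb{S}^M_+$ such that
\[
h_\K(y)-y^\top x=\tr\bigl(P(x)Q(y)\bigr)\quad\forall x\in\K,\ \forall y .
\]
\end{lemma}

\begin{proof}
Let $\mathcal{Z}$ be the set of pairs $(x,\xi)$ feasible in~(\ref{eq:lift}), and choose one at which $F$ has maximal rank. The range of this matrix contains the range of $F$ throughout $\mathcal{Z}$, since otherwise a midpoint would have larger rank. The same then holds on the affine hull of $\mathcal{Z}$.

Restricted to this range and this affine hull, the LMI is strictly feasible. Lagrange duality provides $Q(y)\succeq0$ such that $y^\top x+\tr(F(x,\xi)Q(y))$ has supremum $h_\K(y)$ on the affine hull. An affine function that is bounded above on an affine set is constant. Hence we may take $P(x)=F(x,\xi)$ for any feasible $\xi$.
\end{proof}

\begin{lemma}\label{lem:transfer}
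Let $M\geq5$, $r\leq2d$ and $\epsilon=\epsilon(d,M)$, and let $\C$ be $4d$-wise uniform. Suppose that, for all $a\in\C$ and $z\in\B$,
\begin{equation}\label{eq:slack}
\alpha(a)+\beta(z)-\phi(a)^\top y(z)=\tr\bigl(P(a)Q(z)\bigr)\leq M
\end{equation}
with $P(a),Q(z)\in\mathbb{S}^M_+$. Then, for uniform $a\in\C$ and $z\in\B$,
\[
\E_a\alpha(a)+\E_z\beta(z)\geq\E_z\bigl[(T_\epsilon\phi)(z)^\top y(z)\bigr]-1 .
\]
\end{lemma}

\begin{proof}
We first rescale the factors, as in~\cite{Bri15,Lee15}. If $Q$ vanishes identically, take $P=0$. Otherwise restrict to the sum of the ranges of the $Q(z)$, and let $\bar Q$ maximize the determinant over $\co\{Q(z):z\in\B\}$. Opposite congruences of $P$ and $Q$ preserve~(\ref{eq:slack}) and make $\bar Q$ the identity. Optimality of $\bar Q$ gives $\tr Q(z)\leq M$, and~(\ref{eq:slack}) gives $\tr P(a)=\tr(P(a)\bar Q)\leq M$. After dividing $Q$ by $M$, multiplying $P$ by $M$ and padding with zeros, we have $Q\in\mathcal{Q}_M$ and $\tr P(a)\leq M^2$.

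Now apply the linear map $F\mapsto(T_\epsilon F)^{\leq2d}$ to the identity in~(\ref{eq:slack}), regarded as a function of $z$. Evaluate the result at $z=a$ and average over $a\in\C$.

On the left, all terms except $\alpha(a)$ have degree at most $2d+r\leq4d$ in $a$. Their means can therefore be computed over $\B$. Since $\phi$ has degree at most $2d$, the left side becomes
\[
\E_a\alpha+\E_z\beta-\E_z\bigl[(T_\epsilon\phi)^\top y\bigr].
\]
On the right, write $(T_\epsilon Q)^{\leq2d}=\Xi+\Delta$ using Lemma~\ref{lem:approx}. Then $\tr(P(a)\Xi(a))\geq0$, so the right side is at least
\[
-M^2\bigl(\E_a\|\Delta(a)\|_F^2\bigr)^{1/2}=-M^2\|\Delta\|_2\geq-1 .
\]
The equality holds because $\|\Delta\|_F^2$ has degree at most $4d$.
\end{proof}

\begin{theorem}\label{thm:sets}
Let $N\geq2$, $r\leq2d$, $M\geq N^r$ and $\epsilon=\epsilon(d,3M)$. Let $\C,\C'\subseteq\B$ be $4d$-wise uniform. If $\X\subseteq\R^{N^r}$ has size $M$ and contains $\phi(a)$ for all $a\in\C$, then there exist $x\in\X$ and $b\in\C'$ with
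\[
\phi(b)^\top x\geq(\epsilon^2N)^r-4 .
\]
\end{theorem}

\begin{proof}
The set $\K=\X\cap[-1,1]^{N^r}$ has size $3M$. If $\|y\|_\infty\leq1$ and $x\in\K$, then $h_\K(y)-y^\top x\leq2N^r\leq3M$. Lemma~\ref{lem:factor} therefore allows two applications of Lemma~\ref{lem:transfer}, with $3M$ in place of $M$.

Let $\psi=T_\epsilon\phi$, whose entries lie in $[-1,1]$. First consider $h_\K(\psi(z))-\phi(a)^\top\psi(z)$ with $a\in\C$. This gives
\[
\E_zh_\K(\psi(z))\geq\|\psi\|_2^2-1\geq(\epsilon^2N)^r-1 .
\]
Choose $x(z)\in\K$ with $\psi(z)^\top x(z)\geq h_\K(\psi(z))-1$.

Next consider $h_\K(\phi(b))-\phi(b)^\top x(z)$ with $b\in\C'$, exchanging the roles of the two factors. This gives
\[
\E_bh_\K(\phi(b))\geq\E_z[\psi(z)^\top x(z)]-1\geq(\epsilon^2N)^r-3 .
\]
Take $b$ maximizing $h_\K(\phi(b))$, and $x\in\K$ attaining this value to within $1$.
\end{proof}

\section{Worst-case model and tube growth}\label{sec:model}
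We construct a model that spreads a point over $\C$, measures the result in any direction from $\C'$, and returns it to the original line. The two sets are nearly orthogonal, so the measurement can have a high gain without destabilizing the model. By Theorem~\ref{thm:sets}, this gain amplifies points that a tube is forced to include. The use of BCH codes to obtain small $k$-wise uniform sets is classical~\cite{Alo86}.

\begin{lemma}\label{lem:model}
Let $N=2^\nu-1\geq4d+1$ and $m\geq3$. There exist $4d$-wise uniform sets $\C,\C'$, matrices $A^{(j)}\in\R^{N\times N}$, $j\in\mathbb{N}_m$, an integer $\ell\leq1+4d\nu/\log_2m$, and a positive number $R\leq(2N(2d\nu+1))^{1/2}$ such that:

(a) the matrices are nonexpansive in a common norm;

(b) for each $a\in\C$, a product of $\ell$ of them maps $\underline{1}$ to $a$;

(c) for each $b\in\C'$, a product of $\ell+1$ of them equals $\underline{1}b^\top/R$.
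\end{lemma}

\begin{proof}
The narrow-sense binary BCH code of length $N$ and designed distance $4d+1$ is cyclic, has minimum distance at least $4d+1$, and has codimension $L\leq2d\nu$. Its dual is cyclic of dimension $L$, and so has a basis consisting of $L$ consecutive shifts of one word $g$~\cite[Chs.~7, 9]{Mac77}.

Let $\C$ be the dual code written with entries $\pm1$, so that it is a group under $\circ$. The mean of $\chi_S$ over $\C$ vanishes unless $S$ is the support of a BCH codeword. Hence $\C$ is $4d$-wise uniform, and in particular it spans $\R^N$.

For uniformly random $\sigma\in\B$, the sub-Gaussian maximal inequality gives $\E\max_{c\in\C}|\sigma^\top c|\leq(2N\ln2^{L+1})^{1/2}$. Fix a $\sigma$ for which $R=\max_{c\in\C}|\sigma^\top c|$ does not exceed this bound.

Let $\Pi$ be the cyclic shift and $q=\lfloor\log_2(m-1)\rfloor\geq\frac12\log_2m$. Let $\mathcal{G}$ be the subgroup generated by $g,\Pi g,\ldots,\Pi^{q-1}g$. The model consists of the matrices
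\[
A_c=\diag(c)\Pi^q\ \ (c\in\mathcal{G}),\qquad A_\star=\underline{1}\sigma^\top/R .
\]
There are at most $2^q+1\leq m$ of these, and we repeat one if necessary. Each $A_c$ permutes $\C$, and $A_\star$ maps $\C$ into $\co\{\pm\underline{1}\}$. Thus (a) holds for the norm with unit ball $\co(\C\cup-\C)$.

Let $\ell=\lceil L/q\rceil$. Then $A_{c_0}\cdots A_{c_{\ell-1}}=\diag(c)\Pi^{q\ell}$, where
\[
c=c_0\circ\Pi^qc_1\circ\cdots\circ\Pi^{q(\ell-1)}c_{\ell-1}
\]
ranges over all of $\C$. This proves (b). Multiplying on the left by $A_\star$ proves (c) for $\C'=\{\Pi^{-q\ell}(c\circ\sigma):c\in\C\}$. This set is $4d$-wise uniform because it is a signed permutation of $\C$.
\end{proof}

In the remainder of the note we write
\[
\gamma(n,m,M)=\exp\Bigl(\frac{\ln n\,\ln m}{5000\ln(mM)}\Bigr)=n^{\kappa/5000}.
\]

\begin{lemma}\label{lem:growth}
There is an absolute constant $n_0$ with the following property. Let $n\geq n_0$, $m\geq3$ and $n\leq M\leq\exp(n^{1/40})$. There exist matrices $A^{(j)}\in\R^{n\times n}$, $j\in\mathbb{N}_m$, nonexpansive in a common norm $\|\cdot\|_*$, and a vector $v\neq0$, such that each of the following implies $\delta\leq1/\gamma(n,m,M)$.

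(i) For some $r\geq1$ with $n^r\leq M$, there are uniformly bounded sets $\X_k\subseteq\R^{n^r}$ of size $M$, one of which contains a nonzero multiple of $v^{\otimes r}$, such that $(\delta A^{(j)})^{\otimes r}\X_k\subseteq\X_{k+1}$ for all $j,k$.

(ii) The model~(\ref{eq:ldi}) with $B^{(j)}=0$ has a bounded tube of size $M$, for some admissible $\W$.
\end{lemma}

\begin{proof}
Let $N=2^\nu-1$ be the largest such number not exceeding $n$, so that $N\geq n/2$. Set
\[
d=\lceil48\ln M/\ln N\rceil\leq49\ln M/\ln N .
\]
For large $n$ we have $d\leq\ln M$, $4d+1\leq N$ and $\nu\leq2\ln N$, so $d\nu\leq98\ln M$. Take the matrices of Lemma~\ref{lem:model} and $v=\underline{1}$, all padded with zeros to dimension $n$. They are nonexpansive in a common norm, and
\begin{equation}\label{eq:period}
2\ell+1\leq3+544\ln M/\ln m\leq544/\kappa .
\end{equation}

Let $\epsilon=\epsilon(d,3M)$. For large $n$, the corresponding $J$ in~(\ref{eq:eps}) is at most $7\ln M$, and $(3M)^{-12/d}\geq(3N)^{-1/4}$. Since $\ln M\leq n^{1/40}$, there are absolute constants $c_1,c_2>0$ with
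\[
\epsilon^2N\geq c_1n^{3/4-1/10},\qquad R\leq c_2n^{1/2+1/80}.
\]
The exponents differ by $11/80>1/8$. Writing $\gamma=\gamma(n,m,M)$ and using~(\ref{eq:period}), we can therefore choose $n_0$ so that
\begin{equation}\label{eq:gain}
\epsilon^2N\geq8,\qquad\frac{\epsilon^2N}{2R}\geq n^{1/8}\geq\gamma^{2\ell+1}.
\end{equation}

Assume (i), and note that $r\leq\ln M/\ln N\leq d$. Intersecting every $\X_k$ with the invariant subspace $(\R^N)^{\otimes r}$ preserves the hypotheses and removes the padding.

Suppose $\beta\phi(\underline{1})\in\X_k$ with $\beta\neq0$. By Lemma~\ref{lem:model}(b), the set $\X_{k+\ell}/(\beta\delta^{r\ell})$ contains $\phi(a)$ for all $a\in\C$. Theorem~\ref{thm:sets} provides a point $x$ of this set and a $b\in\C'$ with
\[
\phi(b)^\top x\geq(\epsilon^2N)^r-4\geq(\epsilon^2N/2)^r .
\]
Applying the product in Lemma~\ref{lem:model}(c) shows that $\X_{k+2\ell+1}$ contains $\beta'\phi(\underline{1})$, where, by~(\ref{eq:gain}),
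\[
|\beta'|\geq|\beta|\Bigl(\delta^{2\ell+1}\frac{\epsilon^2N}{2R}\Bigr)^r\geq|\beta|(\delta\gamma)^{r(2\ell+1)} .
\]
The argument can be repeated indefinitely, so boundedness requires $\delta\gamma\leq1$.

Assume (ii). The set $\X_1$ contains a translate of $\W$, and hence a point outside the kernel of a product in Lemma~\ref{lem:model}(c). Since $0\in\W$, it follows that $\X_{\ell+2}$ contains a nonzero multiple of $v$. Thus (i) holds with $r=1$.
\end{proof}

\section{Size and conservatism}\label{sec:main}
The two bounds can now be combined.

\begin{theorem}\label{thm:main}
Let $n\geq n_0$, $m\geq3$, $n\leq M\leq\exp(n^{1/40})$ and $\kappa=\ln m/\ln(mM)$. Then
\[
\Gamma(n,m,M)\geq n^{\kappa/5000},
\]
and this bound already holds for models with a fixed feedback gain. If also $M\geq16n^2$, then $\Gamma(n,m,M)\leq n^{3\kappa}$.
\end{theorem}

\begin{proof}
Take the model of Lemma~\ref{lem:growth}(ii), for which $\delta_M\leq n^{-\kappa/5000}$. For every $\delta<1$, a sufficiently large ball of $\|\cdot\|_*$ is a constant tube. Hence $\delta_\infty\geq1$, which gives the lower bound.

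For the upper bound, apply Lemma~\ref{lem:upper} with $k=1+\lfloor\ln(M/(4n))/\ln m\rfloor$. Since $M/(4n)\geq M^{1/2}$,
\[
k\geq\max\Bigl\{1,\frac{\ln M}{2\ln m}\Bigr\}\geq\frac{1}{3\kappa}. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:regimes}
Fix an integer $a\geq1$ and a number $\eta>0$. The following hold for all sufficiently large $n$.

(i) For every $m\geq3$, $\Gamma(n,m,n^a)\geq\min\{n,m\}^{1/(5000(1+a))}$.

(ii) The least $M$ with $\Gamma(n,n,M)\leq e^\eta$ satisfies
\[
n^{\ln n/(5000\eta)-1}\leq M\leq4n^{\ln n/\eta+1}.
\]

(iii) There is a model with three vertices that contracts a norm by the factor $1-n^{-1/20}$ but has no bounded tube of size $\lfloor\exp(n^{1/40})\rfloor$.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and $\ln(mn^a)\leq(1+a)\ln\max\{n,m\}$. The lower bound in (ii) follows by rearranging Theorem~\ref{thm:main}, using the fact that $\Gamma$ is nonincreasing in $M$. The upper bound is Lemma~\ref{lem:upper} with $k=\lceil\ln n/\eta\rceil$. For (iii), take $\delta=1-n^{-1/20}$ in Lemma~\ref{lem:growth}(ii). At the stated size $\ln\gamma$ is of order $n^{-1/40}\ln n$, so $\delta\gamma>1$ for large $n$.
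\end{proof}

For a fixed gain, ellipsoids lose at most $\min\{n,m\}^{1/2}$~\cite{And98,Blo05}. By Corollary~\ref{cor:regimes}(i), every family of cross-sections of polynomial size loses a fixed power of the same quantity. In this worst-case sense, no other tractable choice removes the growth of conservatism incurred by ellipsoids.

Sum of squares Lyapunov functions may have nonconvex sublevel sets, but they obey the same lower bound.

\begin{corollary}\label{cor:sos}
Let $n\geq n_0$ and $m\geq3$, and let $r\geq2$ be even with $r\ln n\leq n^{1/40}$. There are $m$ matrices of order $n$, with joint spectral radius at most one, for which the following holds. If $p$ is a form of degree $r$ such that $p(x)-(x^\top x)^{r/2}$ and all the forms $p(x)-p(\delta A^{(j)}x)$ are sums of squares, then
\[
1/\delta\geq\min\{n,m^{1/r}\}^{1/10000}.
\]
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:growth} with $M=n^r$. Identify symmetric tensors with linear functionals $\Lambda$ on forms of degree $r$, so that $x^{\otimes r}$ is evaluation at $x$. Let $\X$ consist of those $\Lambda$ that are nonnegative on squares and satisfy $\Lambda(p)\leq1$.

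The first condition says that $\Lambda(x^{\otimes r/2}(x^{\otimes r/2})^\top)\succeq0$, so $\X$ has size $n^{r/2}+1\leq M$. The trace of this matrix is at most $\Lambda(p)$, so $\X$ is bounded. The hypotheses make $\X$ invariant under each $(\delta A^{(j)})^{\otimes r}$, and it contains $v^{\otimes r}/p(v)$. Lemma~\ref{lem:growth}(i) gives $1/\delta\geq\gamma(n,m,n^r)$. The claim follows from $\ln(mn^r)\leq2\max\{\ln m,r\ln n\}$.
\end{proof}

The guarantee in~\cite{Par08} is at most $\min\{n^{1/2},m^{1/r}\}$. In this range of degrees it is therefore optimal up to a constant in the exponent.

\begin{remark}
Some upper limit on $M$ is needed in~(\ref{eq:law}). A standard net argument approximates the set $\K$ of Lemma~\ref{lem:upper} to within a factor $1+O(M^{-1/n})$ by a polytope with $M$ vertices. For fixed $n$ and $m$, $\ln\Gamma$ therefore eventually decays faster than $1/\ln M$.
\end{remark}

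\section{Nonlinear and adaptive problems}\label{sec:nonlinear}
The factor $\delta$ in~(\ref{eq:ldi}) scales the whole model, and the model of Lemma~\ref{lem:growth} has no input. This section shows that the lower bound persists when $\delta$ is the radius of the parameter set and the system is fully actuated. It also persists when there are no parameters to learn. Both examples have the basis function structure used in~\cite{Bue26}.

\begin{theorem}\label{thm:nonlinear}
Let $n\geq n_0$, $m\geq3$ and $M\geq n$.

(i) If $2M\leq\exp(n^{1/40})$, there are matrices $A^{(j)}$ such that, for every function $f_0$, the model
\[
f(x,u,\theta)=f_0(x,u)+\sum_{j=1}^m\theta_jA^{(j)}x,\qquad\|\theta\|_1\leq\delta,
\]
has no bounded tube of size $M$ when $\delta>1/\gamma(n,m,2M)$. If a feedback law $\pi$ satisfies $f_0(x,\pi(x))=0$ for all $x$, then it makes this model input-to-state stable for every $\delta<1$, whether $\theta$ is constant or time-varying.

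(ii) If $mM\leq\exp(n^{1/40})$, there are matrices $A^{(j)}$ such that the known quadratic model with state $(x,\xi)\in\R^{n+m}$,
\[
x_{t+1}=\sum_{j=1}^m[\xi_t]_jA^{(j)}x_t+w_t,\qquad\xi_{t+1}=w'_t,
\]
where $w_t\in\W$ and $\|w'_t\|_1\leq\delta$, has no bounded tube of size $M$ when $\delta>1/\gamma(n,m,mM)$. Its reachable set from the origin is bounded for every $\delta<1$.
\end{theorem}

\begin{proof}
Take the matrices of Lemma~\ref{lem:growth} for size $2M$ in (i) and size $mM$ in (ii). In both cases the positive statements follow from $\|x_{t+1}\|_*\leq\delta\|x_t\|_*+\|w_t\|_*$. Now let $\X_k$ be a bounded tube of size $M$.

(i) The sets $\Y_k=\frac12(\X_k-\X_k)$ have size $2M$. Each $x\in\X_k$ admits a single input $u$ for which $f_0(x,u)\pm\delta A^{(j)}x+\W\subseteq\X_{k+1}$ for all $j$. Taking half differences eliminates $f_0$ and gives
\[
\pm\delta A^{(j)}x+\W'\subseteq\Y_{k+1},\qquad\W'=\tfrac12(\W-\W).
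\]
Convexity of $\Y_{k+1}$ then implies $\delta A^{(j)}\Y_k+\W'\subseteq\Y_{k+1}$. Hence Lemma~\ref{lem:growth}(ii) applies to $\Y_k$.

(ii) Let $e_j$ be the coordinate vectors of $\R^m$ and define
\[
\Y_k=\{x:(x,\delta e_j)\in\X_k\ \forall j\in\mathbb{N}_m\}.
\]
These sets have size $mM$, and they are nonempty for $k\geq1$. If $x\in\Y_k$, then $(\delta A^{(j)}x+w,\delta e_i)\in\X_{k+1}$ for all $i,j$ and $w\in\W$. Thus $\delta A^{(j)}\Y_k+\W\subseteq\Y_{k+1}$, and Lemma~\ref{lem:growth}(ii) applies again.
\end{proof}

In~\cite{Bue26}, as in~\cite{Lor19}, the initial optimization must provide a tube for the whole initial parameter set. Consider Theorem~\ref{thm:nonlinear}(i) with $f_0(x,u)=u$ and $m=n$. For sufficiently large $n$, any scheme of this type with cross-sections of size $n^a$ can start only if the parameter radius is at most $n^{-c}$, where $c>0$ depends only on $a$. The zero input tolerates every radius below one.

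\begin{remark}
The lower bounds apply to any MPC law that needs a bounded robust invariant terminal set of size $M$, however it predicts over the horizon. They do not cover methods that avoid Definition~\ref{def:tube}, for example by relying on future reductions of $\Theta$ (cf.~\cite{Sri26}) or by softening state constraints~\cite{Koh26}. The upper bound in~(\ref{eq:law}) is claimed only for the linear models~(\ref{eq:ldi}), with time-varying $\theta$ as the benchmark.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For polytopic linear models, and in the range of Theorem~\ref{thm:main}, the logarithm of the worst-case conservatism of semidefinite tubes is of order $\ln n\ln m/\ln(mM)$. Enumerating a short scenario tree attains this order, and no LMI description improves on it. The threshold $n_0$ given by our proof is very large, so the result makes no quantitative prediction at the dimensions simulated in~\cite{Bue26}. Determining the exact constant in the exponent remains open. It would also be useful to identify structural conditions, such as the rank-one Jacobians of the uncertain terms in those simulations, under which ellipsoidal tubes avoid the worst case.

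\end{document}
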